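\documentclass{amsart}

\usepackage{bm}
\usepackage{natbib}
\usepackage{amssymb, amsmath, amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfB}{\bm{B}}
\newcommand{\bfR}{\bm{R}}
\newcommand{\bfT}{\bm{T}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfZ}{\bm{Z}}

\begin{document}
\title{Two Short Proofs in the Theory of $D$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aulbach, Falk and Zott showed that the $D$-norms on $\R^d$ form a complete
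separable space under a Wasserstein metric, and that the $D$-norm generated by
a symmetric Dirichlet distribution decreases in its parameter. We give short
proofs of both results. The first is reduced to Helly's selection theorem on
an interval, which even yields compactness. Neither the de Haan--Resnick
representation nor the theory of Wasserstein spaces is needed. The second is
reduced, by splitting each gamma variable into two, to the fact that a maximum
is at least as large as any of its terms. This replaces the averaging and
approximation steps of earlier proofs.
\end{abstract}
\maketitle

\section{Introduction}

Fix $d\ge2$ and let $\bfZ=(Z_1,\dots,Z_d)$ be a random vector (rv) whose
components are nonnegative with mean one. It is a \emph{generator} of the
\emph{$D$-norm}
\[
\norm{\bfx}_D:=E\left(\max_{1\le i\le d}\abs{x_i}Z_i\right)
=E\left(\norm{\bfx\bfZ}_\infty\right),\qquad \bfx\in\R^d.
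\]
Here and below, vectors are multiplied, divided and compared coordinate by
coordinate. These norms describe the dependence of multivariate extremes: the
max-stable distribution functions with standard negative exponential margins
are the functions $\exp(-\norm{\bfx}_D)$, $\bfx\le\bfzero$; see
\citet[Chapter 4]{fahure10}. The \emph{generator constant} $\norm{\bfone}_D$
ranges from $1$, for complete dependence, to $d$, for independence.

We call a generator \emph{normed} if it lies almost surely in
$S_d:=\set{\bfz\ge\bfzero:\,\norm{\bfz}_1=d}$. On the set $\mathbb D$ of all
$D$-norms on $\R^d$ put
\[
d_W\left(\norm\cdot_{D_1},\norm\cdot_{D_2}\right)
:=\inf E\left(\bigl\Vert\bfZ^{(1)}-\bfZ^{(2)}\bigr\Vert_1\right),
\]
the infimum being over all pairs of normed generators of the two norms on a
common probability space. An example of a normed generator is $d$ times a rv
with the symmetric Dirichlet distribution of parameter $\alpha>0$. It
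generates the \emph{Dirichlet $D$-norm} $\norm\cdot_{D(\alpha)}$. The
following theorem collects the two main results of \citet[Lemma 2.2 and
Proposition 4.4]{afz15}.

\begin{theorem}[Aulbach, Falk, Zott]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] $(\mathbb D,d_W)$ is a complete and separable metric space.
\item[(ii)] For all $\bfx\in\R^d$ and $0<\alpha<\beta$,
\begin{gather}
\norm{\bfx}_{D(\alpha)}\ge\norm{\bfx}_{D(\beta)},\label{eqn:monotone}\\
\alpha\norm{\bfx}_{D(\alpha)}\le\beta\norm{\bfx}_{D(\beta)}
\le\alpha\norm{\bfx}_{D(\alpha)}
+(\beta-\alpha)\norm{\bfx}_{D(\beta-\alpha)}.\label{eqn:bounds}
\end{gather}
\end{enumerate}
\end{theorem}

The original proof of (i) is brief because it quotes two substantial results.
It takes existence and uniqueness of normed generators from the proof of the
de Haan--Resnick representation, and completeness and separability of
Wasserstein spaces from \citet{bolley08}.

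The work in (ii) lies in \eqref{eqn:monotone}. \citet{afz15} prove an
inequality for maxima of sample means, write gamma variables as sums of many
identically distributed pieces to treat rational $\beta/\alpha$, and conclude
by continuity in the parameter. \citet[Appendix A]{cost24} streamline this
proof and extend it to asymmetric Dirichlet models. They derive from an
inequality for sample means that gamma variables scaled to mean one decrease
in convex order, and apply this to one coordinate at a time. For bivariate
generator constants, \citet{deo17} quote that convex order from the
literature. Inequality \eqref{eqn:monotone} is also a special case of the
convex order theorem of \citet{lepi18} for means of Dirichlet processes.

In Section \ref{sec:compact} we prove (i) without the two quoted results.
Beyond basic probability we use only a space-filling curve and Helly's theorem
for monotone functions. In Section \ref{sec:dirichlet}, which can be read on
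its own, we prove \eqref{eqn:monotone} by a single chain containing one
inequality. It treats all real parameters and all coordinates at once, and it
needs no lemma on sample means, no limit and no result on stochastic orders.
The tools are classical, and related uses of them are credited where they
occur.

\section{Compactness of the Space of $D$-Norms}\label{sec:compact}

The distribution of a normed generator can be read off from the partial
derivatives of its norm. Recovering a distribution from expected maxima is a
known device; see \citet[Theorem 3.1]{mosch08} and the inversion formula of
\citet{fast17}. The measures $P_i$ below and their mixture are used for
simulation by \citet{deo16}.

\begin{lemma}\label{lem:normed}
Every $D$-norm has a normed generator, and any two of its normed generators
have the same distribution.
\end{lemma}

\begin{proof}
Let $\bfZ$ be a generator, defined under a probability measure $P$. Under the
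probability measure with $P$-density $\norm{\bfZ}_1/d$, the rv
$d\bfZ/\norm{\bfZ}_1$ lies in $S_d$ and, by homogeneity, generates the same
norm.

Now let $\bfZ$ be normed, and let $P_i$ be the probability measure with
$P$-density $Z_i$. For $a,b\ge0$, the function $s\mapsto\max(sa,b)$ has
difference quotients in $[0,a]$ and right derivative $a\,1(b\le a)$ at $s=1$.
Dominated convergence gives, for all $t_j>0$, $j\ne i$,
\[
\frac{\partial^+}{\partial s}\bigg|_{s=1}
E\left(\max\Bigl(sZ_i,\,\max_{j\ne i}\frac{Z_j}{t_j}\Bigr)\right)
=P_i\left(\frac{Z_j}{Z_i}\le t_j\text{ for all }j\ne i\right).
\]
The left side depends only on the norm. So the norm determines the
distribution under $P_i$ of $\bfR:=\bfZ/Z_i$, and hence that of
$\bfZ=d\bfR/\norm{\bfR}_1$. It remains to note that $P=(P_1+\dots+P_d)/d$.
\end{proof}

That $d_W$ is a metric now follows as usual. It is symmetric and bounded by
$2d$. Given a coupling for $D_1,D_2$ and one for $D_2,D_3$, the two middle
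generators have the same distribution. Draw the middle one first and then the
outer ones from their conditional distributions; this gives the triangle
inequality. Finally, $d_W$ separates points, because the Lipschitz continuity
of $\bfz\mapsto\norm{\bfx\bfz}_\infty$ yields
\begin{equation}\label{eqn:lipschitz}
\abs{\norm{\bfx}_{D_1}-\norm{\bfx}_{D_2}}
\le\norm{\bfx}_\infty\,d_W\left(\norm\cdot_{D_1},\norm\cdot_{D_2}\right).
\end{equation}

We use two facts from real analysis. There is a continuous surjection
$\varphi:[0,1]\to[0,d]^d$ (Peano). Every sequence of nondecreasing functions
from $(0,1)$ to $[0,1]$ has a pointwise convergent subsequence (Helly).
Passing to the line through a continuous surjection is an idea known from
proofs of Skorokhod's representation theorem; cf.\ \citet{boko01}.

\begin{prop}\label{prop:compact}
The metric space $(\mathbb D,d_W)$ is compact. In particular, Theorem
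\ref{thm:main}(i) holds.
\end{prop}

\begin{proof}
The function $\psi(\bfz):=\min\set{t:\,\varphi(t)=\bfz}$ satisfies
$\varphi(\psi(\bfz))=\bfz$. It is measurable, since $\set{\psi\le
t}=\varphi([0,t])$ is compact for $t\in[0,1]$.

Take a sequence of $D$-norms with normed generators $\bfZ^{(n)}$, $n\in\N$.
Let $q_n$ be the quantile function of $\psi(\bfZ^{(n)})$ and let $U$ be
uniform on $(0,1)$. Then $\varphi(q_n(U))$ is distributed as $\bfZ^{(n)}$.
Along a subsequence, $q_n$ converges pointwise to some $q$, so that
\[
\varphi(q_n(U))\to\bfZ:=\varphi(q(U))
\]
pointwise and, by boundedness, in $L_1$. Hence $\bfZ\in S_d$ almost surely and
$E(Z_i)=1$ for all $i$, and the subsequence of norms converges in $d_W$ to the
norm generated by $\bfZ$.
\end{proof}

This also identifies the topology, as in \citet[Lemma 2.3]{afz15}. Convergence
in $d_W$ implies convergence in distribution of the normed generators, by
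testing against Lipschitz functions. That implies pointwise convergence of the
norms. A pointwise convergent sequence has at most one accumulation point by
\eqref{eqn:lipschitz}, so it converges in $d_W$ by compactness. The three
modes of convergence therefore agree.

\section{Monotonicity of the Dirichlet $D$-Norm}\label{sec:dirichlet}

Write $\mathrm{Ga}(a)$, $a>0$, for the gamma distribution with density
$v^{a-1}e^{-v}/\Gamma(a)$, $v>0$. Its mean and variance both equal $a$. We
need one textbook property.
\begin{enumerate}
\item[(G)] If $V_i\sim\mathrm{Ga}(a_i)$, $1\le i\le n$, are independent, then
their sum $S$ has distribution $\mathrm{Ga}(a_1+\dots+a_n)$ and is independent
of $(V_1/S,\dots,V_n/S)$.
\end{enumerate}
Indeed, the substitution $v_i=su_i$ with $\sum_iu_i=1$ has Jacobian $s^{n-1}$,
and it turns the joint density into a constant multiple of
$s^{a_1+\dots+a_n-1}e^{-s}\prod_iu_i^{a_i-1}$.

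Let $\bfV$ have $d$ independent $\mathrm{Ga}(\alpha)$ components with sum $S$.
The density just found shows that $\bfZ:=d\bfV/S$ is the Dirichlet generator
of $\norm\cdot_{D(\alpha)}$. In $\bfV=(S/d)\bfZ$ the factor $S/d$ has mean
$\alpha$ and is independent of $\bfZ$. This gives the formula from which
\citet{afz15} also start,
\begin{equation}\label{eqn:gamma}
E\left(\norm{\bfx\bfV}_\infty\right)=\alpha\norm{\bfx}_{D(\alpha)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\bfW$ be independent of $\bfV$, with $d$ independent
$\mathrm{Ga}(\beta-\alpha)$ components, and put $\bfT:=\bfV+\bfW$,
$\bfB:=\bfV/\bfT$. By (G), applied to the independent pairs $(V_i,W_i)$, the
rv $\bfT$ has independent $\mathrm{Ga}(\beta)$ components and is independent
of $\bfB$. From $V_i=B_iT_i$ we get $E(B_i)=\alpha/\beta$.

Let $I$ be the first index that maximizes $\abs{x_i}T_i$. As $I$ is a function
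of $\bfT$, we have $E(B_I\mid\bfT)=\alpha/\beta$, and so
\begin{equation}\label{eqn:key}
E\left(\norm{\bfx\bfV}_\infty\right)\ge E\left(\abs{x_I}V_I\right)
=E\left(B_I\norm{\bfx\bfT}_\infty\right)
=\frac\alpha\beta\,E\left(\norm{\bfx\bfT}_\infty\right).
\end{equation}
By \eqref{eqn:gamma}, this is \eqref{eqn:monotone}. For \eqref{eqn:bounds},
take expectations in $\norm{\bfx\bfV}_\infty\le\norm{\bfx\bfT}_\infty
\le\norm{\bfx\bfV}_\infty+\norm{\bfx\bfW}_\infty$, as in the original proof.
\end{proof}

The closest argument we know is that of \citet[Lemmas 1 and 2]{osvr17}. They
use the identity $E(V_i\mid T_i)=(\alpha/\beta)T_i$ for a different
comparison, between a linear functional of a Dirichlet vector and a beta
variable. One can view \eqref{eqn:key} as Jensen's inequality for this
identity, written out for a maximum. A maximizing index also appears in the
averaging lemma of \citet{afz15}.

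Symmetry is not what makes the proof short. Suppose that the $i$th coordinate
has its own parameters $0<\alpha_i\le\beta_i$, with $W_i:=0$ if they are
equal. Let $I$ be the first index that maximizes, respectively minimizes,
$\abs{x_i}T_i/\beta_i$. Then $E(B_I\mid\bfT)=\alpha_I/\beta_I$, and the
computation in \eqref{eqn:key} gives
\[
E\left(\max_i\frac{\abs{x_i}V_i}{\alpha_i}\right)
\ge E\left(\max_i\frac{\abs{x_i}T_i}{\beta_i}\right),\qquad
E\left(\min_i\frac{\abs{x_i}V_i}{\alpha_i}\right)
\le E\left(\min_i\frac{\abs{x_i}T_i}{\beta_i}\right).
\]
These are the inequalities for generators behind the ordering of asymmetric
Dirichlet models in \citet[Theorem 4.5]{cost24}.

We finally show that the symmetric family takes every generator constant
between those of complete dependence and independence exactly once. Continuity
in $\alpha$, an input to the original proof, is now a consequence. The two
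limits, for which \citet{afz15} refer to \citet{colta91}, follow from second
moments.

\begin{prop}
Inequality \eqref{eqn:monotone} is strict if $\bfx$ has at least two nonzero
components. The function $m(\alpha):=\norm{\bfone}_{D(\alpha)}$ is a
continuous, strictly decreasing bijection from $(0,\infty)$ onto $(1,d)$.
\end{prop}

\begin{proof}
Suppose that $x_1x_2\ne0$, say. The conditions $I=1$ and
$\abs{x_2}V_2>\abs{x_1}V_1$ hold on a nonempty open set of values of
$(\bfV,\bfW)$: make first $V_2$ large and then $W_1$. As $(\bfV,\bfW)$ has a
positive density on $(0,\infty)^{2d}$, we have
$\norm{\bfx\bfV}_\infty>\abs{x_I}V_I$ with positive probability. So
\eqref{eqn:key} is strict.

Together with \eqref{eqn:bounds} this gives $(\alpha/\beta)m(\alpha)\le
m(\beta)<m(\alpha)$ for $\alpha<\beta$. Since $1\le m\le d$, it follows that
$m$ is continuous. From $\max_iZ_i\ge\sum_iZ_i^2/d$ and (G) we obtain
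\[
m(\alpha)\ge E(Z_1^2)=\frac{d^2E(V_1^2)}{E(S^2)}
=\frac{d(\alpha+1)}{d\alpha+1}\to_{\alpha\to0}d.
\]
From $\max_iV_i\le\alpha+\bigl(\sum_i(V_i-\alpha)^2\bigr)^{1/2}$,
\eqref{eqn:gamma} and the Cauchy--Schwarz inequality we obtain
\[
m(\alpha)\le1+\sqrt{d/\alpha}\to_{\alpha\to\infty}1.\qedhere
\]
\end{proof}

\end{document}
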